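\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\St}{\mathscr{S}}
\newcommand{\GG}{\mathcal{G}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title[Phase retrieval from cubatures of strength $2$]{The sampling rate of phase retrieval from random cubatures of strength $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ehler, Gr\"af and Kir\'aly reconstruct a signal of known norm in $\R^d$ from independent samples of a random cubature of strength $3$. We determine what it costs to lower the strength to $2$. For orthogonal projectors of any rank $k\leq d/2$, the worst cubature of strength $2$ needs, up to absolute constants,
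\[
\frac{d^2}{k}\,\frac{\log d}{\log(d/k)}\qquad\text{and}\qquad \frac{d^2}{k}\,\frac{\log^2 d}{\log(d/k)}
\]
samples to recover, with probability $1/2$, a worst-case fixed signal and all signals at once, respectively. The lower bounds come from examples in which orthogonal signals produce the same data. The upper bounds are attained by a semidefinite feasibility problem. They extend to positive semidefinite measurements whose mean eigenvalue is at most half the largest one.
\end{abstract}

\maketitle

\section{Introduction}

In diffraction imaging and in quantum tomography, an unknown vector $x$ is observed only through quadratic expressions $\langle P,xx^*\rangle$ with positive semidefinite $P$. If the matrices $P$ are uniformly distributed projectors of fixed rank, then semidefinite programming finds $xx^*$ from a number of measurements that is essentially linear in the dimension $d$, cf.~\cite{CSV,BE}.

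Gross, Krahmer and Kueng \cite{GKK} replaced the uniform distribution on rank-$1$ projectors by designs of strength $t\geq3$, which share only its first $t$ moments. Ehler, Gr\"af and Kir\'aly \cite{EGK} passed to weighted designs, called random cubatures, and to matrices with an arbitrary fixed spectrum. For complex rank-$1$ projectors, nearly linear rates are now known at strength $4$ \cite{KRT} and at strength $3$ \cite{Gil}, and a linear rate at strength $4$ \cite{HL}.

Strength $2$ behaves differently, and the rank $k$ becomes decisive. For $k=1$, an example in \cite{GKK} needs on the order of $d^2$ samples. For $k=d/2$, the spectral projectors of Pauli matrices have strength $2$, and they recover a fixed signal from $O(d\log d)$ samples \cite{Gro} and all signals from $O(d\log^6d)$ samples \cite{Liu}.

We shall find the worst-case rate at strength $2$ for real projectors of every rank $k\leq d/2$, including the logarithmic factors. Put $b=\log d/\log(d/k)$. The rate is $bd^2/k$ for a fixed signal, and recovering all signals at once costs exactly one further factor $\log d$. In particular, if $k\leq d^{1-\epsilon}$, then a fixed signal needs no logarithm, and all signals need just one. The lower bounds hold for every reconstruction method.

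The number $b$ has a geometric meaning in our examples. There, up to a constant, it is the dimension of a vector space over a field with about $d/k$ elements, and a measurement tests whether a point lies on a hyperplane. The upper bounds rest on the positivity of the measurement matrices, which the arguments in \cite{Gro,Liu} do not use. Positivity lets us replace the factor $\log d$ in a matrix Bernstein bound by $b$. It also allows unusually long steps in a matrix multiplicative weights procedure, which shortens a covering argument.

\subsection*{Outline}
Section \ref{sec:setting} fixes the setting and recalls the theorem of \cite{EGK}. Earlier results at strength $2$ are discussed in Section \ref{sec:earlier}, and ours are stated in Section \ref{sec:main}. Section \ref{sec:structure} reduces the upper bounds to a near isometry property and a dual certificate, which are established in the two appendices. The examples are built in Section \ref{sec:examples}, and Section \ref{sec:concl} concludes.

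\section{Phase retrieval and random cubatures}\label{sec:setting}

Let $\HH_d$ be the space of real symmetric $d\times d$ matrices with $\langle X,Y\rangle=\trace(XY)$. We write $\|\cdot\|_F$, $\|\cdot\|_{Op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Constants are absolute unless a subscript shows a dependence, and $\asymp$ means equality up to such constants. For
\[
1=\lambda_1\geq\dots\geq\lambda_k>\lambda_{k+1}=\dots=\lambda_d=0,
\]
let $\GG_{\lambda,d}$ be the set of matrices in $\HH_d$ with spectrum $\lambda$, and let $\sigma_{\lambda,d}$ be its orthogonally invariant probability measure. For orthogonal projectors, i.e., $\lambda_k=1$, we write $\GG_{k,d}$.

We say that $P_1,\dots,P_n\in\GG_{\lambda,d}$ \emph{recover} $x\in\R^d$ if $xx^*$ is the only solution of
\begin{equation}\label{eq:sdp}
X\succeq0,\qquad \trace(X)=\|x\|^2,\qquad \langle P_j,X\rangle=\langle P_j,xx^*\rangle,\quad j=1,\dots,n.
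\end{equation}
As in \cite{GKK,EGK}, the norm of $x$ is part of the data, so we may assume $\|x\|=1$.

\begin{definition}[\cite{EGK}]
A random matrix $P\in\GG_{\lambda,d}$ is a \emph{random cubature of strength $t$} if $\EE\langle P,X\rangle^t=\int\langle Q,X\rangle^t\,d\sigma_{\lambda,d}(Q)$ for all $X\in\HH_d$. It is a \emph{random tight $t$-fusion frame} if this holds for all $X=xx^*$.
\end{definition}

Since $\trace(P)$ is a nonzero constant, strength $t$ means that every polynomial of degree at most $t$ has the same mean as under $\sigma_{\lambda,d}$. Throughout, $P_1,\dots,P_n$ are independent copies of $P$.

\begin{theorem}[{\cite[Theorem 5.6]{EGK}}]\label{th:EGK}
Fix $\lambda_1,\dots,\lambda_k$. Let $P$ be a random cubature of strength $3$ and a random tight $t$-fusion frame, $t\geq3$. If $\omega\geq1$ and $n\geq c_\lambda\,\omega td^{1+2/t}\log^2d$, then each fixed $x$ is recovered with probability at least $1-e^{-\omega}$.
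\end{theorem}

Our results are expressed through three parameters,
\begin{equation}\label{eq:param}
\rho:=\frac1d\sum_{i}\lambda_i,\qquad D:=\frac{(d-1)(d+2)}{2\sum_i(\lambda_i-\rho)^2},\qquad b:=\frac{\log d}{\log(1/\rho)}.
\end{equation}
We always assume $\rho\leq1/2$, which holds whenever $k\leq d/2$. Then $\rho\geq1/d$ and $1/4\leq\sum_i(\lambda_i-\rho)^2\leq d/4$, so that
\begin{equation}\label{eq:sizes}
b\geq1,\qquad \sqrt\rho\,\log d\leq b,\qquad 2d\leq D\leq3d^2\leq d^4.
\end{equation}
For projectors, $\rho=k/d$ and $d^2/(2k)\leq D\leq2d^2/k$.

We abbreviate $A:=P-\rho I$, $A_j:=P_j-\rho I$ and $L:=n/D$. Note that $\|A\|_{Op}\leq1$. By the trace moments in \cite[Section 7.3]{EGK}, strength $2$ is equivalent to
\begin{equation}\label{eq:iso}
\EE A=0,\qquad D\,\EE\langle A,X\rangle A=X-\frac{\trace(X)}{d}I\quad\text{for all }X\in\HH_d.
\end{equation}
With the Cauchy--Schwarz inequality, this gives, for every scalar random variable $c$,
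\begin{equation}\label{eq:bessel}
\|\EE\,cA\|_F\leq(\EE c^2/D)^{1/2}.
\end{equation}

\section{Earlier results on signal reconstruction at strength $2$}\label{sec:earlier}

The results recalled here concern complex matrices. They serve for comparison only.

If $d$ is a prime power, a complete set of mutually unbiased bases is a design of strength $2$ with $k=1$. It is shown in \cite{GKK} that on the order of $d^2$ samples from it are needed to tell two particular orthogonal vectors apart. Kimmel and Liu \cite{KL} obtain positive results for $2$-designs by excluding signals that are too strongly correlated with a design element. We impose no condition on the signal.

Gross \cite{Gro} samples from an orthonormal basis of Hermitian matrices whose squared spectral norms are at most $\nu/d$. He recovers a fixed rank-$1$ matrix from $O(\nu d\log d)$ samples and shows that this order is necessary for the Pauli basis, where $\nu=1$. Liu \cite{Liu} recovers all rank-$1$ matrices from $O(\nu d\log^6d)$ samples. Such arguments are carried over from bases to tight frames in \cite{ONGLE}.

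By \eqref{eq:iso}, a cubature of strength $2$ in $\GG_{k,d}$ yields a tight frame for the traceless matrices with $\nu\asymp d/k$. The two upper bounds therefore correspond to
\begin{equation}\label{eq:old}
\frac{d^2}{k}\log d\qquad\text{and}\qquad\frac{d^2}{k}\log^6d.
\end{equation}

\section{Cubatures of strength $2$ for phase retrieval with general rank}\label{sec:main}

Let $n_{\rm one}(k,d)$ be the least $n$ such that, for every random cubature of strength $2$ in $\GG_{k,d}$ and every $x$, the samples recover $x$ with probability at least $1/2$. Let $n_{\rm all}(k,d)$ be the least $n$ such that, for every such cubature, with probability at least $1/2$ the samples recover all $x$.

\begin{theorem}\label{th:main}
For all $1\leq k\leq d/2$,
\[
n_{\rm one}(k,d)\asymp\frac{d^2}{k}\,\frac{\log d}{\log(d/k)},\qquad
n_{\rm all}(k,d)\asymp\frac{d^2}{k}\,\frac{\log^2d}{\log(d/k)}.
\]
\end{theorem}

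This is the combination of the next two theorems. The first one allows general spectra.

\begin{theorem}\label{th:upper}
There is a constant $C$ with the following property. Let $P\in\GG_{\lambda,d}$ be a random cubature of strength $2$, where $\lambda_1=1$ and $\rho\leq1/2$, and let $\omega\geq1$.
\begin{itemize}
\item[(i)] If $n\geq C\omega Db$, then each fixed $x$ is recovered with probability at least $1-e^{-\omega}$.
\item[(ii)] If $n\geq C\omega Db\log d$, then with probability at least $1-e^{-\omega}$ all $x$ are recovered.
\end{itemize}
\end{theorem}

Call two orthogonal unit vectors $x,y$ \emph{twins} if $\langle P_j,xx^*\rangle=\langle P_j,yy^*\rangle$ for all $j\leq n$. No method can distinguish twins.

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that, for all $1\leq k\leq d/2$, some random cubature of strength $2$ in $\GG_{k,d}$ has the following properties.
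\begin{itemize}
\item[(i)] If $n\leq cDb$, then there is a fixed $x$ that has a twin with probability greater than $1/2$.
\item[(ii)] If $n\leq cDb\log d$, then twins exist with probability greater than $1/2$.
\end{itemize}
\end{theorem}

Thus the first bound in \eqref{eq:old} can be lowered by a factor of order $\log(d/k)$, the second by a factor of order $\log^4(d)\log(d/k)$, and neither by more. For projectors, strength $2$ guarantees a rate that is linear up to logarithms if and only if $d/k$ is bounded by a power of $\log d$.

Theorem \ref{th:upper} is also sharp in the regime of \cite{EGK}, where $\lambda_1,\dots,\lambda_k$ are arbitrary but fixed. There $D$ has order $d^2$ and $b$ is bounded, and Proposition \ref{prop:perm} below gives matching lower bounds. The two rates are then $d^2$ and $d^2\log d$. So the exponent $1+2/t$ of Theorem \ref{th:EGK} extends to $t=2$ under strength $2$ alone and is exact there, while the factor $\log^2d$ is not needed.

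\section{General structure of the proof of Theorem \ref{th:upper}}\label{sec:structure}

Both results of this section are under the assumptions of Theorem \ref{th:upper}. The first is a near isometry property on $\St_d:=\{X\succeq0:\trace(X)=1\}$. Consider the random quadratic form
\[
g(X):=\frac Dn\sum_{j=1}^n\langle A_j,X\rangle^2-\Big\|X-\frac{\trace(X)}dI\Big\|_F^2,
\]
which has mean zero by \eqref{eq:iso}.

\begin{theorem}\label{th:rip}
For $0<\delta<1$ and $n\geq C_\delta Db\log d$, we have $\EE\sup_{X\in\St_d}|g(X)|\leq\delta$.
\end{theorem}

The second provides an exact dual certificate. For a unit vector $x$, put
\[
T:=\{xu^*+ux^*:u\perp x\}.
\]
The orthogonal projection of $X\in\HH_d$ onto $T$ is $X_T=xu^*+ux^*$ with $u=(I-xx^*)Xx$.

\begin{theorem}\label{th:cert}
Fix a unit vector $x$. If $n\geq CDb$, then with probability at least $3/4$ the matrices $(P_j)_T$ span $T$, and there is $Y\in\spann\{I,P_1,\dots,P_n\}$ with
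\[
Y_T=0,\qquad\|Y-xx^*\|_{Op}\leq1/3.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Further measurements cannot destroy uniqueness. After splitting the sample into $\lceil\omega\rceil$ independent groups, it is therefore enough to reach probability $1-1/e$.

(i) Assume the conclusion of Theorem \ref{th:cert}, let $X$ solve \eqref{eq:sdp}, and put $\Delta:=X-xx^*$. Let $X'\succeq0$ be the compression of $X$ to $x^\perp$ and $\tau:=\trace(X')$. Then $\Delta=\Delta_T+\Gamma$ with $\Gamma=X'-\tau xx^*$ and $\|\Gamma\|_*=2\tau$. Hence
\[
0=\langle Y,\Delta\rangle=\langle xx^*,\Gamma\rangle+\langle Y-xx^*,\Gamma\rangle\leq-\tau+\tfrac23\tau.
\]
So $\tau=0$ and $\Delta\in T$. Being orthogonal to every $(P_j)_T$, the matrix $\Delta$ vanishes.

(ii) By Theorem \ref{th:rip} with $\delta=1/24$ and Markov's inequality, $|g|<1/8$ on $\St_d$ with probability at least $1-1/e$. For $X_1,X_2\in\St_d$, the parallelogram law then gives
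\[
|g(X_1-X_2)|=\big|2g(X_1)+2g(X_2)-4g\big(\tfrac{X_1+X_2}2\big)\big|<1.
\]
Suppose that $X\neq xx^*$ solves \eqref{eq:sdp} for some $x$. The matrix $X-xx^*$ is traceless and has exactly one negative eigenvalue. It is thus a positive multiple of $X_1-yy^*$ with $X_1\in\St_d$, $\|y\|=1$ and $X_1y=0$. It is orthogonal to all $A_j$, so $g(X_1-yy^*)=-\|X_1-yy^*\|_F^2\leq-1$, a contradiction.
\end{proof}

\section{Constructing cubatures with twins}\label{sec:examples}

\subsection{A cubature for general $\lambda$}

Our first example is a real analogue, for every spectrum and dimension, of the example in \cite{GKK}. It settles the case of bounded $b$.

\begin{proposition}\label{prop:perm}
Let $\lambda$ have rank $k\leq d/2$. There is a random cubature of strength $2$ in $\GG_{\lambda,d}$ for which each of the following holds with probability greater than $1/2$.
\begin{itemize}
\item[(i)] If $n\leq d^2/(8k)$, then $e_1,e_2$ are twins.
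\item[(ii)] If $d\geq2^{10}$ and $n\leq d^2\log(d)/(32k)$, then twins exist.
\end{itemize}
\end{proposition}

\begin{proof}
By the Schur--Horn theorem, $\GG_{\lambda,d}$ contains a matrix $P_0$ with constant diagonal. Take $\diag(\lambda)$ with probability $2/(d+2)$ and $P_0$ otherwise, and conjugate by a uniformly random signed permutation matrix.

The polynomials of degree at most $2$ that are invariant under signed permutations are spanned by $1$, $\trace(P)$, $\trace(P)^2$, $\trace(P^2)$ and $\sum_i(P_{ii}-\rho)^2$. Only the last is nonconstant on $\GG_{\lambda,d}$. Its mean is $\frac2{d+2}\sum_i(\lambda_i-\rho)^2=(d-1)/D$, which by \eqref{eq:iso} is also its mean under $\sigma_{\lambda,d}$. Hence $P$ has strength $2$.

Say that $i$ is \emph{hit} if some sample of the diagonal type has $P_{ii}\neq0$. If two indices $i,i'$ are not hit, then $e_i,e_{i'}$ are twins. One sample hits a given index with probability $2k/(d(d+2))$, and (i) follows.

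For (ii), the number $N$ of samples of the diagonal type is at most $8n/d$ with probability at least $3/4$. Condition on such a value of $N$. The number $U$ of indices that are not hit has mean $d(1-k/d)^N\geq de^{-2Nk/d}\geq\sqrt d$. The corresponding indicators are pairwise negatively correlated, so the variance of $U$ is at most its mean. Chebyshev's inequality gives $\Prob(U\leq1)\leq4/\sqrt d\leq1/8$, and $\frac34\cdot\frac78>\frac12$.
\end{proof}

\subsection{Cubatures with a prescribed block}

For the rest of this section we consider projectors of rank $k\leq d/2$. We identify $\R^m$ with the span of the first $m$ coordinates.

\begin{lemma}\label{lem:complete}
Let $4m^2\leq k$, and let $\mathcal V\subset\HH_m$ be a space of traceless matrices. Suppose that finitely many $B_i\in\mathcal V$ and $p_i\geq0$ satisfy $0\preceq\rho I_m+B_i\preceq I_m$ and
\[
\sum_ip_i\leq\frac12,\qquad\sum_ip_iB_i=0,\qquad D\sum_ip_i\langle B_i,X\rangle^2=\|X\|_F^2\quad\text{for }X\in\mathcal V.
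\]
Then there is a random cubature of strength $2$ in $\GG_{k,d}$ whose upper left $m\times m$ block equals $\rho I_m+B_i$ with probability $p_i$ and is orthogonal to $\mathcal V$ otherwise.
\end{lemma}

\begin{proof}
Under the invariant measure, the block has mean $\rho I_m$ and covariance form $D^{-1}(\|X\|_F^2-\trace(X)^2/d)$. The spaces $\mathcal V$ and $\mathcal V^\perp$ are orthogonal for this form. Diagonalize it on $\mathcal V^\perp$, with orthonormal eigenvectors $X_l$ and eigenvalues $0\leq\mu_l\leq1/D$.

Let $B$ be $\rho I_m+B_i$ with probability $p_i$, each of $\rho(I_m\pm X_l)$ with probability $\mu_l/(2\rho^2)$, and $\rho I_m$ otherwise. This is possible because $\sum_l\mu_l/\rho^2\leq m^2/(\rho^2D)\leq2m^2/k\leq1/2$. Then $0\preceq B\preceq I_m$, and $B$ has the mean and covariance above. Let $P$ be the rank-$k$ projector
\[
\begin{pmatrix}B&\sqrt{B-B^2}\\ \sqrt{B-B^2}&I_m-B\end{pmatrix}\oplus I_{k-m}\oplus0,
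\]
conjugated by $I_m\oplus O$, where $O$ is independent and Haar distributed on $\mathcal O(d-m)$.

It suffices to compare the means of $\mathcal O(d-m)$-invariant polynomials of degree at most $2$ in $\left(\begin{smallmatrix}B&C\\C^*&F\end{smallmatrix}\right)$. These are spanned by the polynomials of degree at most $2$ in $B$ and $\trace(F)$, the entries of $CC^*$, and $\trace(F^2)$. On $\GG_{k,d}$ we have
\begin{gather*}
\trace(F)=k-\trace(B),\qquad CC^*=B-B^2,\\
\trace(F^2)=k-\trace(B^2)-2\trace(CC^*).
\end{gather*}
So all of them are polynomials of degree at most $2$ in $B$, and their means agree.
\end{proof}

\subsection{Explicit blocks from finite fields}

Assume $b\geq b_0$, a sufficiently large constant. Then $d\geq2^b$ is large and $k=d^{1-1/b}\geq d^{7/8}$. Let $q$ be the power of $2$ with $1/\rho\leq q<2/\rho$, and put
\[
h:=\lfloor b/8\rfloor,\qquad m:=q^h.
\]
Since $q\leq\rho^{-2}$, we have $m\leq d^{1/4}$ and hence $4m^2\leq k$.

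The projectors below belong to the family introduced in \cite{CHRSS}, whose design properties are studied in \cite{Bac}. Index the coordinates of $\R^m$ by $\F_q^h$. Let $\psi(t):=(-1)^{\mathrm{Tr}(t)}$, where $\mathrm{Tr}:\F_q\to\F_2$ is the field trace, and define
\[
W_{(u,v)}e_y:=\psi(v\cdot y)\,e_{y+u},\qquad u,v,y\in\F_q^h.
\]
These orthogonal matrices satisfy $W_{(u,v)}W_{(u',v')}=\psi(v\cdot u')W_{(u+u',v+v')}$. They are mutually orthogonal in the Frobenius inner product and have squared norm $m$.

Let $\mathcal Q:=\{(u,v)\neq0:u\cdot v=0\}$. For $w\in\mathcal Q$, the matrix $W_w$ is symmetric and traceless, and $t\mapsto W_{tw}$ is a representation of $(\F_q,+)$. Therefore
\[
\Pi_{w,\alpha}:=\frac1q\sum_{t\in\F_q}\psi(\alpha t)W_{tw},\qquad\alpha\in\F_q,
\]
is an orthogonal projector. Fix one representative $w$ of each line through the origin in $\mathcal Q\cup\{0\}$, and call the resulting pairs $(w,\alpha)$ \emph{labels}. We use Lemma \ref{lem:complete} with
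\[
\mathcal V:=\spann\{W_w:w\in\mathcal Q\},\qquad B_{w,\alpha}:=\frac12\Big(\Pi_{w,\alpha}-\frac{I_m}q\Big),
\]
giving every label the probability $p:=4q/(mD)$.

Let us check the hypotheses. We have $0\preceq\rho I_m+B_{w,\alpha}\preceq I_m$ because $1/q\leq\rho\leq1/2$. There are at most $2m^2$ labels, of total probability at most $8qm/D\leq4/\sqrt d$. Finally, orthogonality of characters gives
\[
\sum_\alpha B_{w,\alpha}=0,\qquad\sum_\alpha\langle B_{w,\alpha},X\rangle^2=\frac1{4q}\sum_{t\neq0}\langle W_{tw},X\rangle^2,
\]
and for $X\in\mathcal V$ the last expression sums over the lines to $\frac m{4q}\|X\|_F^2$. We obtain a cubature $P$ of strength $2$.

Next we choose the signals. For a strictly upper triangular $U\in\F_q^{h\times h}$, put $S:=U+U^\top$. Thus $S$ runs through the alternating matrices. The vectors
\[
x_{S,\xi}(y):=m^{-1/2}\psi(y^\top Uy+\xi\cdot y),\qquad\xi\in\F_q^h,
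\]
form an orthonormal basis of $\R^m$. Comparing entries shows
\[
x_{S,\xi}x_{S,\xi}^*=\frac1m\sum_u\psi(u^\top Uu+\xi\cdot u)\,W_{(u,Su)}\in\frac{I_m}m+\mathcal V.
\]
So a sample without a label takes the same value on all these signals. Since $\psi(t^2c)=\psi(t\sqrt c)$, we also have
\begin{equation}\label{eq:hyper}
\langle\Pi_{w,\alpha},x_{S,\xi}x_{S,\xi}^*\rangle=
\begin{cases}
\mathbf 1\big[\xi\cdot u=\alpha+\sqrt{u^\top Uu}\,\big],&\text{if }w=(u,Su)\text{ for some }u,\\
1/q,&\text{otherwise.}
\end{cases}
\end{equation}
Let $H(S,\xi)$ be the set of labels for which this value is $1$. It contains one label for each line in the graph of $S$, so its probability is $p\frac{m-1}{q-1}\leq8/D$. For $\xi\neq\xi'$, the vectors $x_{S,\xi}$ and $x_{S,\xi'}$ are twins as soon as $H(S,\xi)$ and $H(S,\xi')$ contain the same sampled labels.

Part (i) of the following proof is modeled on the lower bound for Pauli matrices in \cite{Gro}. Part (ii) adapts the second moment argument over subspaces that \cite{BLLMR} applies to Hadamard matrices.

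\begin{proof}[Proof of Theorem \ref{th:lower}]
If $b<b_0$, we use Proposition \ref{prop:perm}. For $d<2^{10}$, its first part gives both claims once $c$ is small enough. Now let $b\geq b_0$, and take the cubature just constructed. Since $h\geq b/16$ and $h^2\log q\geq b\log(d)/256$, it suffices to prove (i) for $L\leq(h-3)/640$ and (ii) for $L\leq h^2\log(q)/1024$.

(i) Take $S=0$. The number $N$ of samples whose label has $w=(u,0)$ has mean at most $8Lq$. Hence $N\leq64Lq$ with probability at least $7/8$, and we assume this. By \eqref{eq:hyper}, each of these samples tests whether $\xi$ lies on an affine hyperplane, which has $m/q$ points. On average a point lies on at most $64L$ of the $N$ hyperplanes, so at most $m/8$ points lie on more than $512L$ of them. The other points produce at most
\[
\sum_{i\leq512L}\binom Ni\leq q^{512L}(1+1/q)^N\leq q^{640L}\leq m/8
\]
different incidence patterns. Thus at most $m/4$ of the vectors $x_{0,\xi}$ have no twin. Averaging over $\xi$, we find one that has no twin with probability at most $1/8+1/4<1/2$.

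(ii) Put $H_S:=H(S,0)\cup H(S,e_1)$. Its probability $\beta\leq16/D\leq1/4$ does not depend on $S$. Let $Z$ count the matrices $S$ for which no label in $H_S$ is sampled. If $Z>0$, then twins exist.

Let $j:=\dim\ker(S-S')$. The graphs of $S$ and $S'$ share $\frac{q^j-1}{q-1}$ lines, so $H_S\cap H_{S'}$ has probability $\beta'\leq16q^{j-h}/D$. Averaging over independent uniform $S,S'$, we get
\[
\frac{\EE Z^2}{(\EE Z)^2}=\EE_{S,S'}\Big(\frac{1-2\beta+\beta'}{(1-\beta)^2}\Big)^n\leq\EE_{S,S'}\exp(32Lq^{j-h}).
\]
There are at most $4q^{i(h-i)}$ subspaces of dimension $i$. Each lies in the kernel of a uniform alternating matrix with probability $q^{-i(h-i)-\binom i2}$. Hence $\Prob(j\geq i)\leq4q^{-\binom i2}$. For $i=\lceil h/2\rceil$ and $h\geq4$ we have $\binom i2\geq h^2/16$, and so
\[
\frac{\EE Z^2}{(\EE Z)^2}\leq\exp\big(h^2q^{-h/2}\log q\big)+4q^{-h^2/16}q^{h^2/32}.
\]
The right-hand side tends to $1$ as $h\to\infty$, uniformly in $q\geq2$. For $b_0$ large enough, $\Prob(Z>0)\geq(\EE Z)^2/\EE Z^2>1/2$.
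\end{proof}

\section{Conclusions}\label{sec:concl}

Lowering the strength in \cite{EGK} from $3$ to $2$ leads to the worst-case rates $Db$ for a fixed signal and $Db\log d$ for all signals. For real projectors of rank at most $d/2$, both are exact up to constants, and in the worst case no method improves on the order achieved by the feasibility problem \eqref{eq:sdp}.

For other spectra of rank $k\leq d/2$, Proposition \ref{prop:perm} matches Theorem \ref{th:upper} if $k\leq d^{1-\epsilon}$ and $\lambda_k\geq\epsilon$, with constants depending on $\epsilon$. We have not determined the exact rate for the remaining spectra.

\appendix

\section{Near isometries: proof of Theorem \ref{th:rip}}

We approximate the measurements of $X\in\St_d$ by a matrix multiplicative weights procedure, cf.~\cite{TRW,ACHKN}, and take a weighted union bound over its possible runs. Splitting the squared measurements by their size follows Haviv and Regev \cite{HR}. The factor $b$ arises because an update that is expensive in the union bound also makes much progress.

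For $\Theta\in\HH_d$ and $X\in\St_d$, put
\[
G(\Theta):=e^\Theta/\trace(e^\Theta),\qquad\Phi_X(\Theta):=\log\trace(e^\Theta)-\langle\Theta,X\rangle.
\]
Then $\Phi_X\geq0$ and $\Phi_X(0)=\log d$. The next lemma is in the spirit of the distribution-dependent Pinsker inequality of \cite{OW}.

\begin{lemma}\label{lem:step}
Let $P\in\GG_{\lambda,d}$, $y:=\langle P,G(\Theta)\rangle\in(0,1]$ and $\ell:=\log(e/y)\geq1$. If $0<\kappa\leq1/2$ and $\pm(\langle P,X\rangle-y)\geq2\kappa$, then, with the same sign,
\[
\Phi_X(\Theta\pm\kappa\ell P)\leq\Phi_X(\Theta)-\kappa^2\ell.
\]
\end{lemma}

\begin{proof}
Put $\eta:=\pm\kappa\ell$. The Golden--Thompson inequality states that $\trace(e^{\Theta+\eta P})\leq\trace(e^\Theta e^{\eta P})$, and $e^{\eta P}\preceq I+(e^\eta-1)P$ by convexity. So the increment of $\Phi_X$ is at most
\[
y(e^\eta-1-\eta)-\eta(\langle P,X\rangle-y)\leq\tfrac12\kappa^2\ell^2ye^{|\eta|}-2\kappa^2\ell.
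\]
It remains to note that $\ell ye^{|\eta|}\leq\ell e^{1-\ell/2}\leq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rip}]
Put $\epsilon:=\delta/1200$, $\alpha:=\epsilon^4$ and $\gamma_s:=2^{-s}$.

\emph{Step 1: the procedure.}
Given $X\in\St_d$, write $z_j:=\langle A_j,X\rangle$. Start with $\Theta=0$ and perform passes $s=1,2,\dots$, never resetting $\Theta$. In pass $s$, visit $j=1,\dots,n$ in order. As long as $|\langle P_j,X-G(\Theta)\rangle|>\gamma_s$, update $\Theta$ as in Lemma \ref{lem:step} with $P=P_j$ and $\kappa=\gamma_s/2$. Then record $z_j^{(s)}:=\langle A_j,G(\Theta)\rangle$. We also set $z_j^{(0)}:=0$. By the lemma, every pass terminates, and
\begin{equation}\label{eq:budget}
|z_j^{(s)}-z_j|\leq\gamma_s,\qquad\sum_{s\geq1}\gamma_s^2\sum_{\text{updates in pass }s}\ell\leq4\log d.
\end{equation}

\emph{Step 2: weights of transcripts.}
A \emph{transcript of depth $s$} consists of a finite, possibly empty, string of signs for each index $j$ and each of the passes $1,\dots,s$. Together with the sample, any transcript determines a sequence of updates and records, with no reference to $X$. Its weight $w$ is the product over its updates of
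\[
\pi(y):=\alpha\big((y-\rho)^2+1/D\big)\leq2\alpha,
\]
where $y$ is the value just before the update.

Fix a transcript with $u$ updates that involve $t$ distinct indices. When an index $j$ is first used in an update, $\Theta$ depends only on samples used earlier. By \eqref{eq:iso}, the conditional mean of that factor is at most $2\alpha/D$. Bounding all other factors by $2\alpha$ gives $\EE w\leq(2\alpha)^uD^{-t}$. The sum of these bounds factorizes over $j$, so that
\begin{equation}\label{eq:kraft}
\EE\sum_{\text{depth }s}w\leq\Big(1+\frac{(1-4\alpha)^{-s}-1}D\Big)^n\leq\exp(8\alpha2^sL).
\end{equation}
The last step uses the convexity of $v\mapsto(1-v)^{-s}$ on $[0,1/2]$.

On the other hand, every update satisfies
\[
\log(1/\pi(y))\leq\Lambda\ell,\qquad\text{where }\Lambda:=4b+\log(1/\alpha).
\]
Indeed, if $y\geq2\rho$, then $\log\big((y-\rho)^{-2}\big)\leq2\log(2/y)\leq2\ell$. If $y<2\rho$, then \eqref{eq:sizes} gives $\log D\leq4b\log(1/\rho)\leq4b\ell$. Let $w_s(X)$ be the weight of the transcript of depth $s$ that $X$ produces. By \eqref{eq:budget},
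\begin{equation}\label{eq:cost}
\sum_{s\geq1}\gamma_s^2\log\frac1{w_s(X)}\leq\frac43\,\Lambda\cdot4\log d\leq6\Lambda\log d.
\end{equation}

\emph{Step 3: splitting by size.}
For a transcript of depth $s$, put $f_j^{(s)}:=(z_j^{(s)})^2$ if
\[
\gamma_s/\epsilon\leq|z_j^{(s)}|\leq4\gamma_s/\epsilon\qquad\text{and}\qquad|z_j^{(s')}|<\gamma_{s'}/\epsilon\quad\text{for all }s'<s,
\]
and put $f_j^{(s)}:=0$ otherwise. Consider the transcripts produced by $X$. If $z_j=0$, then all $f_j^{(s)}$ vanish. Otherwise there is a first $s\geq1$ with $|z_j^{(s)}|\geq\gamma_s/\epsilon$, and for this $s$ we have $|z_j^{(s)}|\leq|z_j^{(s-1)}|+3\gamma_s\leq4\gamma_s/\epsilon$. In both cases $f_j:=\sum_sf_j^{(s)}$ satisfies $\big||z_j|-\sqrt{f_j}\big|\leq\epsilon\sqrt{f_j}$. Hence
\begin{equation}\label{eq:approx}
f_j\leq4z_j^2,\qquad|z_j^2-f_j|\leq3\epsilon f_j.
\end{equation}

\emph{Step 4: the union bound.}
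Let $r_j$ be independent random signs, put $t_s:=\epsilon^3/(16\gamma_s^2)$, and define
\[
W_s:=\sum_{\text{depth }s}w\,\exp\Big(t_s\Big|\sum_jr_jf_j^{(s)}\Big|-\epsilon t_s\sum_jf_j^{(s)}\Big).
\]
The empty transcript shows $W_s\geq1$. Since $0\leq t_sf_j^{(s)}\leq\epsilon$, each exponential has mean at most $2$ over the signs. By \eqref{eq:kraft} and Jensen's inequality, $\EE\log W_s\leq1+8\alpha2^sL$.

Now keep only the term of $W_s$ that belongs to $X$, take logarithms, divide by $t_s$, and sum over $s$. With \eqref{eq:cost} and \eqref{eq:approx}, we obtain for all $X\in\St_d$ simultaneously
\[
\Big|\sum_jr_jz_j^2\Big|\leq16\epsilon\sum_jz_j^2+\frac{16}{\epsilon^3}\Big(\sum_{s\geq1}\gamma_s^2\log W_s+6\Lambda\log d\Big).
\]
Put $R:=\EE\sup_{\St_d}|g|$, which is finite. We have $\EE\sup_{\St_d}\sum_jz_j^2\leq L(R+1)$, so symmetrization yields
\[
LR\leq2\,\EE\sup_{\St_d}\Big|\sum_jr_jz_j^2\Big|\leq32\epsilon L(R+1)+\frac{32}{\epsilon^3}\big(1+8\alpha L+6\Lambda\log d\big).
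\]
As $32\epsilon\leq1/2$, it follows that $R\leq576\epsilon+C_\epsilon b\log(d)/L$. This is at most $\delta$ once $L\geq C_\delta b\log d$.
\end{proof}

\section{Dual certificate: proof of Theorem \ref{th:cert}}

We use two standard bounds.

\begin{theorem}[{\cite[Theorems 5.1.1 and 6.1.1]{Tro}}]\label{th:tropp}
Let $Z_j$ be independent symmetric random matrices of a common size at most $d$, and let $S=\sum_jZ_j$.
\begin{itemize}
\item[(i)] If $0\preceq Z_j\preceq I$, then $\EE\|S\|_{Op}\leq\theta^{-1}\big((e^\theta-1)\|\EE S\|_{Op}+\log d\big)$ for all $\theta>0$.
\item[(ii)] If $\EE Z_j=0$ and $\|Z_j\|_{Op}\leq K$, then
\[
\EE\|S\|_{Op}\leq\big(2\|\EE S^2\|_{Op}\log(2d)\big)^{1/2}+\tfrac K3\log(2d).
\]
\end{itemize}
\end{theorem}

Part (ii) alone would give the next proposition with $\log d$ in place of $b$.

\begin{proposition}\label{prop:op}
Let $c=c(P)$ satisfy $|c|\leq1$ and $\EE c^2\leq1/D$, and put $c_j:=c(P_j)$. For every $\epsilon>0$ and every $n\geq1$,
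\[
\EE\Big\|\sum_{j=1}^n(c_jA_j-\EE\,cA)\Big\|_{Op}\leq\epsilon L+C_\epsilon b.
\]
\end{proposition}

\begin{proof}
In this proof, $\|\cdot\|$ is the spectral norm. Terms of the form $C_\epsilon\sqrt{Lb}$ are admissible by the inequality of arithmetic and geometric means. Replacing $A$ by $P$ changes the left-hand side by at most $\sqrt L$, so we work with $P$.

Let $0<\eta<1$ be small in terms of $\epsilon$, and put $\gamma:=\sqrt\rho/\eta$. By \eqref{eq:sizes}, $\gamma\log d\leq b/\eta$. We split $c$ according to the events $|c|\leq\gamma$, $c>\gamma$ and $c<-\gamma$.

For $c^0:=c\mathbf 1_{|c|\leq\gamma}$, the relation $P^2\preceq\rho I+A$ and \eqref{eq:bessel} give
\[
\|n\EE(c^0P)^2\|\leq\rho L+\gamma L\leq2\gamma L.
\]
By Theorem \ref{th:tropp}(ii), this part contributes at most $\sqrt{8Lb/\eta}+2b/\eta$.

The other two parts are treated alike, so consider $c^+:=c\mathbf 1_{c>\gamma}$. Put $S:=\sum_jc_j^+P_j\succeq0$ and $M:=\EE S$. With $\mu:=n\rho\,\EE c^+$, we have
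\[
0\leq\mu\leq\rho L/\gamma=\eta\sqrt\rho L,\qquad\|M-\mu I\|_F\leq L,
\]
again by \eqref{eq:bessel}. Let $E_1,E_2,E_3$ be the spectral subspaces of $M$ for the intervals
\[
[0,2\eta\sqrt\rho L],\qquad(2\eta\sqrt\rho L,2\eta L],\qquad(2\eta L,\infty),
\]
and let $S_i,M_i$ be the compressions to $E_i$. Each eigenvalue $t$ in the last two intervals satisfies $t\leq2(t-\mu)$. Therefore $\|M_2\|_F,\|M_3\|_F\leq2L$.

On $E_1$, Theorem \ref{th:tropp}(i) with $\theta=\frac12\log(1/\rho)\geq\frac13$ gives $\EE\|S_1\|\leq6\eta L+2b$.

On $E_2$, let $Z_j$ be the compression of $c_j^+P_j$, so that $0\preceq Z_j\preceq I$. The block matrix $(Z_i^{1/2}Z_j^{1/2})_{i,j}$ has the same norm as $S_2$. If $H$ is its off-diagonal part, then $\|S_2\|\leq1+\|H\|$ and
\[
\trace(H^4)=\sum\trace(Z_{j_1}Z_{j_2}Z_{j_3}Z_{j_4}),
\]
where cyclically consecutive indices differ. The only possible coincidences are $j_1=j_3$ and $j_2=j_4$. Using independence, $Z_j^2\preceq Z_j$, and $\trace(XYXY)\leq\trace(X^2Y^2)$ for symmetric $X,Y$, we get
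\[
\EE\trace(H^4)\leq\trace(M_2^4)+2\trace(M_2^3)+\trace(M_2^2)\leq(4\eta L^2+2L)^2.
\]
Thus $\EE\|S_2\|\leq1+2\sqrt\eta L+\sqrt{2L}$.

On $E_3$, we have $\EE\|S_3-M_3\|_F^2\leq\trace(M_3)\leq\|M_3\|_F^2/(2\eta L)\leq2L/\eta$.

Let $S'$ be the compression of $S$ to $E_1\oplus E_2$. Since $S\succeq0$, we have $\|S'\|\leq\|S_1\|+\|S_2\|$, and the block of $S$ between $E_3$ and $E_1\oplus E_2$ has norm at most $(\|S_3\|\|S'\|)^{1/2}$. Hence
\[
\|S-M\|\leq\|S_3-M_3\|+\|S'\|+2\eta L+(\|S_3\|\|S'\|)^{1/2}.
\]
The three estimates above give $\EE\|S'\|\leq9\sqrt\eta L+C_\eta b$ and $\EE\|S_3\|\leq3L+C_\eta$. So $\EE\|S-M\|\leq C\eta^{1/4}L+C_\eta b$, and a small $\eta$ completes the proof.
\end{proof}

The certificate is built by the golfing scheme of \cite{Gro}, with one change. The scheme has about $\log d$ rounds, and we cannot afford $D$ new samples in each. The rare samples with a large overlap with $x$ are therefore drawn only once and are reused in all rounds.

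\begin{proof}[Proof of Theorem \ref{th:cert}]
Put $a:=\langle P,xx^*\rangle$ and $V:=P_T=A_T$, and write $V\otimes V$ for the operator $Q\mapsto\langle V,Q\rangle V$ on $T$. Then
\begin{equation}\label{eq:V}
\|V\|_F^2\leq\min\{1,2a\},\qquad D\,\EE\,V\otimes V=\mathcal I,\qquad D\,\EE\,a^2\mathbf 1_{a>2\rho}\leq4,
\end{equation}
where $\mathcal I$ is the identity on $T$. The first bound follows from $\|V\|_F^2=2(\|Px\|^2-a^2)\leq2a(1-a)$. The other two follow from \eqref{eq:iso}, since $T$ consists of traceless matrices and $a\leq2(a-\rho)$ when $a>2\rho$. For $i\geq0$, put $\theta_i:=\max\{2^{-i},2\rho\}$. All batches of samples below are disjoint.

\emph{Step 1: the reused batch.}
For a batch $J$ of $n_*$ samples, put
\[
\mathcal E_i:=\frac D{n_*}\sum_{j\in J}\mathbf 1_{a_j>\theta_i}V_j\otimes V_j-D\,\EE\,\mathbf 1_{a>\theta_i}V\otimes V,\qquad
N_i:=\frac D{n_*}\sum_{j\in J}\mathbf 1_{a_j>\theta_i}.
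\]
Symmetrize, order the samples by decreasing $a_j$, and apply Doob's $L^2$ inequality in the Hilbert--Schmidt norm. With \eqref{eq:V}, this gives
\[
\EE\sup_i\|\mathcal E_i\|_{Op}\leq\frac{4D}{n_*}\big(n_*\EE\|V\|_F^4\mathbf 1_{a>2\rho}\big)^{1/2}\leq16(D/n_*)^{1/2}.
\]
Also $\EE N_i\leq4/\theta_i^2\leq4^{i+1}$, so that $\EE\sum_i8^{-i}N_i\leq8$. For a suitable $n_*=O(D)$, we therefore have with probability at least $0.9$
\[
\|\mathcal E_i\|_{Op}\leq1/32\qquad\text{and}\qquad N_i\leq160\cdot8^i\qquad\text{for all }i.
\]
We condition on such a batch.

\emph{Step 2: the rounds.}
For $0\leq i<l$, take a new batch $J_i$ of size $n_i:=\lceil D(2^{-i}b+2048\,\theta_i)\rceil$. For $Q\in T$, define
\[
\mathcal R_iQ:=\frac D{n_*}\sum_{j\in J}\mathbf 1_{a_j>\theta_i}\langle V_j,Q\rangle A_j+\frac D{n_i}\sum_{j\in J_i}\mathbf 1_{a_j\leq\theta_i}\langle V_j,Q\rangle A_j.
\]
Let $Q$ be fixed with $\|Q\|_F=1$. By \eqref{eq:V}, $(\mathcal R_iQ)_T-Q$ is the sum of $\mathcal E_iQ$ and a centered term whose mean squared Frobenius norm is at most $2\theta_iD/n_i\leq32^{-2}$. The first term of $\mathcal R_iQ$ has spectral norm at most $N_i$. By \eqref{eq:bessel} and Proposition \ref{prop:op}, the second has mean spectral norm at most $2+CbD/n_i\leq2+C2^i$. Thus
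\begin{equation}\label{eq:round}
\EE\|Q-(\mathcal R_iQ)_T\|_F\leq1/16,\qquad\EE\|\mathcal R_iQ\|_{Op}\leq C8^i.
\end{equation}

Put $Q_0:=Q$ and $Q_{i+1}:=Q_i-(\mathcal R_iQ_i)_T$. Define linear maps on $T$ by
\[
\mathcal MQ:=\sum_{i<l}\mathcal R_iQ_i,\qquad\mathcal NQ:=Q_l.
\]
Then $(\mathcal MQ)_T=Q-\mathcal NQ$. Since $Q_i$ is independent of $J_i$, the bounds \eqref{eq:round} yield, for every fixed $Q\in T$,
\begin{equation}\label{eq:MN}
\EE\|\mathcal MQ\|_{Op}\leq C_1\|Q\|_F,\qquad\EE\|\mathcal NQ\|_F\leq16^{-l}\|Q\|_F,
\end{equation}
with a constant $C_1\geq1$. Sum these bounds over an orthonormal basis of $T$ and apply Markov's inequality. With probability at least $0.9$, all $Q\in T$ satisfy
\[
\|\mathcal MQ\|_{Op}\leq K\|Q\|_F,\qquad\|\mathcal NQ\|_F\leq\nu\|Q\|_F,
\]
where $K:=20C_1d$ and $\nu:=20d\cdot16^{-l}$. We choose $l=O(\log d)$ such that $K\nu\leq1/24$. Then $\mathcal I-\mathcal N$ is invertible, and so the $(P_j)_T$ span $T$. By \eqref{eq:sizes}, the rounds use
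\[
\sum_{i<l}n_i\leq l+D(2b+4096+4096\,\rho l)=O(Db)
\]
samples.

\emph{Step 3: the certificate.}
With a last batch $J'$ of $n'$ samples, put
\[
Y_0:=\frac Id+\frac D{n'}\sum_{j\in J'}\langle A_j,xx^*\rangle A_j,\qquad Q:=(Y_0)_T.
\]
Then $\EE Y_0=xx^*$ and $\|Q\|_F\leq\sqrt2\|Y_0-xx^*\|_{Op}$. By Proposition \ref{prop:op}, a suitable $n'=O(Db)$ makes $\EE\|Y_0-xx^*\|_{Op}$ smaller than any prescribed constant. Since $Q$ is independent of $\mathcal M$, \eqref{eq:MN} then shows that, with probability at least $0.95$,
\[
\|Y_0-xx^*\|_{Op}+\|\mathcal MQ\|_{Op}\leq1/4.
\]
Put $Y:=Y_0-\mathcal M(\mathcal I-\mathcal N)^{-1}Q$. This matrix lies in $\spann\{I,P_1,\dots,P_n\}$, and $Y_T=0$. From $(\mathcal I-\mathcal N)^{-1}=\mathcal I+(\mathcal I-\mathcal N)^{-1}\mathcal N$ and $\|Q\|_F\leq1$, we obtain
\[
\|Y-xx^*\|_{Op}\leq1/4+2K\nu\leq1/3.
\]
The failure probabilities add up to at most $1/4$, and $O(Db)$ samples were used.
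\end{proof}

\end{document}
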